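# Linear-Bandit Regret for Convex Index Losses on Arbitrary Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandit convex optimization in dimension $d$ when each loss is an arbitrary linear function plus an unknown convex function of $r$ unknown linear forms. For one fixed linear form and no linear part, Lattimore (2021) proved by minimax duality that regret $\tilde O(d\sqrt T)$ is attainable in $T$ rounds. That argument gives no efficient algorithm and does not cover adversarial linear losses. We give a polynomial-time algorithm with regret $\tilde O(r\sqrt{d(d+S)T})$ on every convex body, where $r\le\sqrt d$ and $S$ bounds the number of times the linear forms change. For bounded $r$ and $S\le d$, this is the optimal rate of linear bandits up to logarithmic factors. The algorithm runs continuous exponential weights in phases. Its analysis rests on a global lower bound for a convex function in terms of its first two Stein moments, and on stopping rules under which a phase that ends early pays for itself.

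## 1 Introduction

In many sequential decision problems, a learner chooses a point in a convex set and observes only the cost of that choice. Bandit convex optimization models this situation when the costs are convex and may be chosen by an adversary (Kleinberg, 2004; Flaxman et al., 2005). Regret of order $\sqrt T$ is attainable in polynomial time (Bubeck et al., 2017), so the main remaining issue is the dependence on the dimension $d$.

For linear losses, regret $\tilde O(d\sqrt T)$ is optimal and can be attained efficiently on any convex body (Dani et al., 2008; Hazan and Karnin, 2016). For general convex losses, the best known bound is $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). Part of this gap is unavoidable, since Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$. The linear rate therefore requires some structure in the losses.

Lattimore (2021) identified one such structure. He considered ridge losses $f_t(x)=h_t(\langle\theta,x\rangle)$, where the convex links $h_t$ are adversarial and the direction $\theta$ is unknown but fixed, and proved that the minimax regret is $\tilde O(d\sqrt T)$ on every convex body. He also pointed out two limitations. The proof does not yield an efficient algorithm. Moreover, because $\theta$ is fixed, the model does not contain adversarial linear bandits, and he asked whether this restriction can be relaxed. These limitations lead to the following question.

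> *Can regret $\tilde O(d\sqrt T)$ be attained in polynomial time, on every convex body, for a class of losses that contains both ridge losses and adversarial linear losses?*

We answer this question affirmatively. We consider losses of the form
$$f_t(x)=\langle a_t,x\rangle+h_t(P_tx),$$
where $P_t$ projects onto an unknown subspace of dimension at most $r$. The vector $a_t$ and the link $h_t$ may change in every round, and the subspace may change $S$ times. An example is a linear cost that varies daily, together with a convex penalty on exposure to a few latent factors.

There are two main difficulties. First, second-order bandit methods usually handle the constraint by extending the loss through the gauge of the body. This adds the curvature of the boundary to that of the loss and destroys its low rank. Exploring inside the body avoids the extension, but then the exploration geometry moves with the losses, and the adversary can make it move very often. Second, on a body such as the simplex, the best action can lie $d$ standard deviations away from the region being explored. Estimated curvature has to remain useful over that distance.

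To handle the first difficulty, we freeze the geometry during a phase and run online gradient descent locally. If the losses accumulate enough slope to move the geometry, this local learner has already gained enough to pay for the phase. To handle the second, we show that the Stein moments of a convex function determine a cone that lies below it everywhere. We feed truncated estimates of the second moment into a full $d\times d$ precision matrix, with no rank constraint. At most $r$ of its eigenvalues grow, while the others stay near their initial value. Once the growing eigenvalues dominate the trace, the cone is accurate at distance $d$.

Our contributions are as follows. First, we give a polynomial-time algorithm for adversarial ridge bandits whose regret is optimal up to logarithmic factors. Second, the same rate holds with an adversarial linear term and up to $d$ changes of direction. Third, for $r$ indices the regret is $\tilde O(rd\sqrt T)$, which improves on the general convex rate whenever $r\ll\sqrt d$. To our knowledge, the last two statements are new even without the requirement of efficiency.

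### 1.1 Related Works

Our work belongs to the literature on the dimension dependence of convex bandits. In the adversarial setting, Bubeck et al. (2017) gave the first polynomial-time algorithm with regret $\mathrm{poly}(d)\sqrt T$. Lattimore (2020) proved a nonconstructive bound of order $d^{5/2}\sqrt T$, Fokkema et al. (2024) obtained $d^{7/2}\sqrt T$ efficiently, and Bakhtiari et al. (2026) reached $d^{3/2}\sqrt T$. He and Zhang (2026) study efficient algorithms on general convex bodies. These results apply to all convex losses, so by the lower bound of Rajaraman and Han (2026) none can give the rate $d\sqrt T$. For monotone convex ridge losses, Bakhtiari et al. (2025) bound the Bayesian regret of Thompson sampling by $\tilde O(d^{5/2}\sqrt T)$. The closest result to ours is that of Lattimore (2021).

Several parts of our method come from this literature. Gaussian exploration with a precision matrix that accumulates Hessian estimates, and the accompanying log-determinant argument, are due to Lattimore and György (2023) and Fokkema et al. (2024). Paying for restarts with negative regret goes back to Hazan and Li (2016) and Bubeck et al. (2017), and our tempering step is a form of the increasing learning rate in the latter paper. Continuous exponential weights for linear bandits is analyzed by van der Hoeven et al. (2018).

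Our work is also related to estimation in index models, from which we take the term *partially linear* (Carroll et al., 1997). Yang et al. (2017) use truncated Stein estimators to recover an index when the link is unknown. Fan et al. (2023) show that a full-size matrix iteration driven by such estimators needs no rank penalty, because its noise eigenvalues stay small until a suitable stopping time. Lemma B.5 below is an online statement of this kind. Stein's identity has also been used for single index bandits with random arms (Dey et al., 2026; Liu et al., 2026).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M=(v^\top Mv)^{1/2}$ for $M\succeq0$. The unit ball is $\mathbb B$, and $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides factors that are polylogarithmic in $d$ and $T$.

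### 1.3 Roadmap

Section 2 defines the model and collects the results we cite. Section 3 presents the algorithm and its guarantees. Appendix A discusses their scope, and Appendix B contains the proofs.

## 2 Preliminaries

### 2.1 Convex Bandits with Index Losses

Let $K\subset\mathbb R^d$ be a convex body and let $T\ge2$. In round $t$, the adversary chooses a convex function $f_t:K\to[0,1]$, which may depend on the past. The learner then plays $x_t\in K$ and observes $y_t=f_t(x_t)+\varepsilon_t$. Given everything that precedes this observation, the noise satisfies $\mathbb E\varepsilon_t=0$ and $\mathbb E\exp(\varepsilon_t^2)\le2$. As in Lattimore (2021), the regret is
$$\mathrm{Reg}_T=\sup_{z\in K}\ \mathbb E\sum_{t=1}^T\big[f_t(x_t)-f_t(z)\big].$$

**Definition 2.1 (Partially Linear Index Losses).** The losses have *rank $r$ with $S$ switches* if
$$f_t(x)=\langle a_t,x\rangle+h_t(P_tx),$$
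where $P_t$ is the orthogonal projection onto a subspace $U_t$ of dimension at most $r$, and $U_t\ne U_{t-1}$ for at most $S$ values of $t$. The learner knows $r$ and $S$, but not $a_t$, $h_t$ or $U_t$.

**Remark (Normalization).** The model is affine invariant, so we assume $\mathbb B\subseteq K\subseteq2d\,\mathbb B$. At points of $(1-1/T)K$, the subgradients of $f_t$ have norm at most $T$ and lie in $a_t+U_t$. The supremum of the corresponding tangent planes extends $f_t$ from this smaller body to $\mathbb R^d$. Restricting the game to the smaller body changes the regret by at most one, and we call that body $K$ from now on. Thus each $f_t$ is convex and $T$-Lipschitz on $\mathbb R^d$, takes values in $[0,1]$ on $K$, and has all its gradients in $a_t+U_t$.

### 2.2 Stein's Identities and Log-Concave Measures

**Lemma 2.2 (Stein's Identities; Stein, 1981).** For a Lipschitz function $\phi:\mathbb R^d\to\mathbb R$,
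$$g:=\mathbb E[\phi(\xi)\xi]=\mathbb E\nabla\phi(\xi),\qquad H:=\mathbb E[\phi(\xi)(\xi\xi^\top-I)]=\mathbb E[\nabla\phi(\xi)\xi^\top].$$

The matrix $H$ is the Hessian of $x\mapsto\mathbb E\phi(x+\xi)$ at zero, so $H\succeq0$ when $\phi$ is convex.

**Definition 2.3.** An invertible affine map $\psi$ is a *rounding* of a log-concave random vector $X$, or of its law, if $W=\psi^{-1}(X)$ satisfies
$$\|\mathbb EW\|\le1/32,\qquad I/2\preceq\mathrm{Cov}(W)\preceq2I.$$

**Lemma 2.4.** Let $W$ be as in Definition 2.3.

(a) There is an absolute constant $c_0\in(0,1)$ such that $\log\mathbb Ee^{\langle v,W\rangle}\le\|v\|/8$ whenever $\|v\|\le4c_0$.

(b) The support of $W$ contains $\mathbb EW+2^{-1/2}\mathbb B$.

(c) (Carbery and Wright, 2001.) If $F$ is a nonzero polynomial of degree at most two, then $\mathbb P(|F(W)|\le s^2\,\mathbb E|F(W)|)\le Cs$ for all $s>0$.

Parts (a) and (b) are standard. Part (a) holds because one-dimensional log-concave laws have exponential tails. Part (b) holds because the standard deviation of a nonnegative log-concave variable is at most its mean.

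**Lemma 2.5 (Bizeul and Klartag, 2025).** There is a number $M_d\le C\log^C(2d)$ with the following property. If $X$ is log-concave with mean zero and identity covariance, and $\pi$ is the gauge of a convex body with the origin in its interior, then $\mathbb E\pi(\xi)\le M_d\,\mathbb E\pi(X)$.

Lemma 2.5 allows Gaussian exploration inside an arbitrary body, at a polylogarithmic loss in scale.

## 3 Main Results for Partially Linear Index Losses

We begin with the inequality that motivates the algorithm.

**Lemma 3.1 (Conic Minorant).** Let $\phi$ be convex and $\Lambda$-Lipschitz, with $g$ and $H$ as in Lemma 2.2. For all $L\ge1$ and $x\in\mathbb R^d$,
$$\phi(x)\ \ge\ \mathbb E\phi(\xi)-2\operatorname{tr}H+\langle g,x\rangle+\frac{\|Hx\|}{\sqrt L}-\Lambda e^{-L/2}\|x\|.$$

The term $2\operatorname{tr}H$ is the price of exploration, and the term involving $\|Hx\|$ is what the learner gains in return. The bound is convex in $x$ and holds everywhere. It can therefore be used in exponential weights without losing log-concavity and without confining the comparator to a focus region.

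### 3.1 The Algorithm

Let $L=C_0(M_d+\log(2dT))$, where $C_0$ is a sufficiently large absolute constant, and set
$$n=\Big\lceil\frac T{d+S}\Big\rceil,\qquad q=L^3,\qquad B=L^8r^2d,\qquad\tau=\frac1{dL^2},$$
$$\gamma=\frac1{L^4\sqrt{dn}},\qquad\eta=\frac1{L^2\sqrt{Bn}}=\frac\gamma{L^2r},\qquad\kappa=\frac{L\sqrt r\,\gamma}B.$$
Densities are taken with respect to the uniform probability measure $\lambda$ on $K$. The map $\Pi$ is the Euclidean projection onto $\frac14\mathbb B$. Rounds are numbered afresh in each phase.

---

**Algorithm 1.** Set $p_1\equiv1$. For phases $k=1,2,\dots$, do the following.

1. Compute a rounding $\psi$ of $p_k$. Set $\mu_1=0$ and $Q_1=qI$.

2. For $t=1,2,\dots$:

   - Draw $\xi_t\sim N(0,I)$ and set $w_t=\mu_t+Q_t^{-1/2}\xi_t$. Play $\psi(w_t)$ if it lies in $K$, and $\psi(\mu_t)$ otherwise. Observe $y_t$.
   - Set $Y_t=y_t$ if $\psi(w_t)\in K$, $y_t^2\le L$, $\|\xi_t\|^2\le dL$ and $\|\xi_t\|_{Q_t}^2\le BL$. Otherwise set $Y_t=0$.
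   - Form the estimates
   $$\hat g_t=Y_tQ_t^{1/2}\xi_t,\qquad\hat H_t=Y_tQ_t^{1/2}(\xi_t\xi_t^\top-I)Q_t^{1/2}.$$
   - Update $\mu_{t+1}=\Pi(\mu_t-L\eta\hat g_t)$ and $Q_{t+1}=Q_t+\gamma\hat H_t$.
   - End the phase, with length $N=t$, if any of the following holds:
     - *slope:* $\eta\|\sum_{s\le t}\hat g_s\|\ge c_0$;
     - *curvature:* $\operatorname{tr}Q_{t+1}>B$;
     - *safeguard:* $Q_{t+1}\not\succeq qI/2$;
     - *timeout:* $t=n$, or the game is over.

3. For $z=\psi(w)$, define
$$\ell_k(z)=\underbrace{\eta\sum_{t\le N}\langle\hat g_t,w-\mu_t\rangle}_{\ell^{\rm lin}(w)}+\underbrace{\kappa\Big\|\sum_{t\le N}\hat H_t(w-\mu_t)\Big\|}_{\ell^{\rm cur}(w)},$$
and set $p_{k+1}\propto(p_ke^{-\ell_k})^{1-\tau}$ on $K$.

---

Each $\ell_k$ is convex, even though the matrices $\hat H_t$ are indefinite. Hence each $p_k$ is log-concave.

### 3.2 Theoretical Results

**Theorem 3.2 (Regret).** Let $K$ be any convex body, and suppose the losses have rank $r$ with $S$ switches, where $1\le r\le\sqrt d$. Then Algorithm 1 satisfies
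$$\mathrm{Reg}_T\le CL^7\,r\sqrt{d(d+S)T}.$$

**Theorem 3.3 (Running Time).** Suppose $K$ is normalized as in §2.1 and given by a membership oracle. Then Algorithm 1 can be implemented with $\mathrm{poly}(d,T)$ real arithmetic operations and oracle calls, at the cost of an additive constant in the regret.

For bounded $r$ and $S\le d$, the regret is $\tilde O(d\sqrt T)$. This cannot be improved in general, apart from logarithmic factors: a single linear loss with Gaussian noise already forces regret $\Omega(d\sqrt T)$ on the ball when $T\ge d^2$ (Rusmevichientong and Tsitsiklis, 2010). The case $r=1$, $S=0$ and $a_t=0$ is an efficient version of the theorem of Lattimore (2021). With $d$ switches, the ridge directions may together span all of $\mathbb R^d$.

The theorem also applies to noisy zeroth-order optimization. If $f_t=f$ for all $t$, the average action has expected error at most $\epsilon$ after $\tilde O(r^2d^2/\epsilon^2)$ queries. By comparison, general convex functions require order $d^{5/2}/\epsilon^2$ queries for small $\epsilon$ (Rajaraman and Han, 2026).

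The proof tracks the relative entropy between a comparator distribution and $p_k$. Because the curvature has low rank, exploration during one phase adds only $O(1/L)$ to this potential. A phase that ends by the slope rule earns a constant, because the local learner has followed the slope. A phase that ends by the curvature rule also earns a constant, because $\ell^{\rm cur}$ is large on most of the mass of $p_k$. We therefore do not need to bound the number of phases. Only the $O(d+S)$ timeouts and switches are charged. Finally, the error in $\ell^{\rm cur}$ grows with the distance to the comparator, and the exponent $1-\tau$ cancels it.

## 4 Conclusion

We have shown that adding unknown convex curvature in a bounded number of unknown directions does not make adversarial linear bandits harder, apart from logarithmic factors. The bound $\tilde O(d\sqrt T)$ holds on every convex body, is attained in polynomial time, and survives $d$ changes of the directions. The algorithm never estimates the link and never imposes a rank constraint.

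## Appendix A: Discussion

### A.1 The Regret Criterion

Theorem 3.2 bounds the expected regret against each fixed comparator. For an oblivious adversary, this is the expected regret against the best action in hindsight. We do not prove a high-probability bound.

### A.2 Dependence on $r$ and $S$

We claim optimality only for bounded $r$ and $S=O(d)$. In particular, we relax the fixed direction in the question of Lattimore (2021), but we do not treat nonlinear ridge losses whose direction changes arbitrarily in every round. For $r=1$, our bound improves on $d^{3/2}\sqrt T$ as long as $S\ll d^2$.

## Appendix B: Proofs of Theoretical Results in §3

If $T<d(d+S)$, the bound in Theorem 3.2 exceeds $T$. We therefore assume $T\ge d(d+S)$, so that $n\ge d$.

We call a quantity *negligible* if it is at most $C(dTL)^Ce^{-cL}$. Here and below, the constants $c,C$ do not depend on $C_0$. We take $C_0$ so large that every negligible quantity below is at most $(dTL)^{-10}$, and that $L$ exceeds any absolute constant we need.

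### B.1 Proof of Lemma 3.1

Let $b(\xi)=\phi(0)-\phi(\xi)+\langle\nabla\phi(\xi),\xi\rangle$. By convexity, almost surely $b(\xi)\ge0$ and
$$\phi(x)\ge\phi(0)-b(\xi)+\langle\nabla\phi(\xi),x\rangle.$$
For a unit vector $u$, let $\omega$ be $1+\langle u,\xi\rangle/\sqrt L$ clipped to $[0,2]$. By symmetry, $\mathbb E\omega=1$. Multiplying the last display by $\omega$ and taking expectations gives
$$\phi(x)\ge\phi(0)-2\,\mathbb Eb(\xi)+\langle\mathbb E[\omega\nabla\phi(\xi)],x\rangle.$$

By Lemma 2.2, $\mathbb Eb(\xi)=\phi(0)-\mathbb E\phi(\xi)+\operatorname{tr}H$. Since $\phi(0)\le\mathbb E\phi(\xi)$, the first two terms sum to at least $\mathbb E\phi(\xi)-2\operatorname{tr}H$.

Clipping changes $\omega$ by at most $e^{-L/2}$ in mean absolute value. Hence $\mathbb E[\omega\nabla\phi(\xi)]$ is within $\Lambda e^{-L/2}$ of $g+Hu/\sqrt L$. Choosing $u$ so that $\langle Hu,x\rangle=\|Hx\|$ completes the proof. ∎

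### B.2 Proof of Theorem 3.2

Let $\mathbb E_k$ denote conditional expectation at the start of phase $k$, after $\psi$ is chosen. Define
$$A_k=-\log p_k,\qquad D_k=\log\max_Kp_k,\qquad Z_k=\int p_ke^{-\ell_k}\,d\lambda.$$
Then $D_k\ge0$ and $A_k+D_k\ge0$ on $K$. Let $R_k(z)$ be the sum of $f_t(x_t)-f_t(z)$ over phase $k$. Let $S_k$ be the number of switches inside the phase, and set
$$\chi_k=S_k+\mathbf 1\{\text{phase }k\text{ times out}\}.$$
Then
$$\sum_k\chi_k\le S+T/n+1\le2(d+S).\tag{1}$$

We use three lemmas. The first says that $\ell_k$ does not overstate the loss of a comparator relative to that of the learner.

**Lemma B.1 (Optimism).** For every fixed $z\in K$, with $w=\psi^{-1}(z)$,
$$\mathbb E_k[\eta R_k(z)+\ell_k(z)]\le\frac{C(1+\mathbb E_kS_k)}L+\frac{C\|w\|}{dL^5}.$$

*Proof.* See §B.2.1.

The second says that a phase with no timeout and no switch earns a constant.

**Lemma B.2 (Progress).** We have
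$$\mathbb E_k\log Z_k\le-\frac{c_0}8+\frac2L+\frac{c_0}8\,\mathbb E_k\chi_k.$$

*Proof.* See §B.2.2.

The third controls distances and the height of $p_k$.

**Lemma B.3 (Geometry).**

(i) For $z=\psi(w)\in K$, we have $\|w\|\le C(d+A_k(z)+D_k)$.

(ii) Let $\nu$ be uniform on a convex subset of $K$ with $\lambda$-measure $T^{-d}$, and let $\Psi=\mathrm{KL}(\nu\,\|\,p_k)$. Then $D_k\le2d\log(T(2+\Psi))+2$.

*Proof.* See §B.2.3.

Lemmas B.1, B.2 and B.3(i) give
$$\mathbb E_k[\eta R_k(z)+\ell_k(z)+\log Z_k]\le-\frac{c_0}{10}+\mathbb E_k\chi_k+\tau(A_k(z)+D_k).$$
By Jensen's inequality, $\int(p_ke^{-\ell_k}/Z_k)^{1-\tau}d\lambda\le1$. Hence $A_{k+1}\le(1-\tau)(A_k+\ell_k+\log Z_k)$. Since $A_k+D_k\ge0$ and $\tau\le1/2$, it follows that
$$\mathbb E_k\big[(1-\tau)\eta R_k(z)+A_{k+1}(z)\big]\le A_k(z)+\tau D_k-\frac{c_0}{20}+\mathbb E_k\chi_k.\tag{2}$$

Fix a comparator $z^*\in K$, and let $\nu$ be uniform on $(1-1/T)z^*+K/T$. Write $R_k(\nu)=\int R_k\,d\nu$ and
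$$\Psi_k=\mathrm{KL}(\nu\,\|\,p_k)=d\log T+\int A_k\,d\nu.$$
Then $\Psi_k\ge0$ and $\Psi_1=d\log T$. Lemma B.3(ii) and the inequality $\log x\le L+e^{-L}x$ give
$$\tau D_k\le C/L+e^{-L}\Psi_k\le c_0/20+e^{-L}\Psi_k.$$
Integrating (2) against $\nu$, we obtain
$$\mathbb E_k\big[(1-\tau)\eta R_k(\nu)+\Psi_{k+1}\big]\le(1+e^{-L})\Psi_k+\mathbb E_k\chi_k.\tag{3}$$

There are at most $T$ phases. After the last one, keep $\Psi_k$ constant and set $R_k=\chi_k=0$, so that (3) holds for all $k\le T$. We apply (3) twice.

First, since $\eta\sum_k|R_k(\nu)|\le T$, iterating (3) and using (1) gives
$$\max_k\mathbb E\Psi_k\le(1+e^{-L})^T\big(d\log T+T+2(d+S)\big)\le CdT.\tag{4}$$
In particular, $e^{-L}\sum_{k\le T}\mathbb E\Psi_k\le1$. Second, summing (3) gives
$$(1-\tau)\eta\,\mathbb E\sum_kR_k(\nu)\le d\log T+1+2(d+S).$$

By convexity, $f_t\le f_t(z^*)+1/T$ on the support of $\nu$. Thus $\mathrm{Reg}_T\le1+CL(d+S)/\eta$. Substituting $1/\eta=L^6r\sqrt{dn}$ and $n\le2T/(d+S)$ proves the theorem. ∎

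#### B.2.1 Proof of Lemma B.1

Fix a phase, and let $\mathbb E_t$ denote conditional expectation just before $\xi_t$ is drawn. The stopping rules ensure that in every round that is played,
$$Q_t\succeq qI/2,\qquad\operatorname{tr}Q_t\le B.\tag{5}$$
Put $\varphi_t=f_t\circ\psi$. The linear part of $\psi$ has norm at most $3d$, so $\varphi_t$ is $3dT$-Lipschitz. Define
$$\bar\varphi_t=\mathbb E_t\varphi_t(w_t),\qquad g_t=\mathbb E_t\nabla\varphi_t(w_t),\qquad H_t=\mathbb E_t[\nabla\varphi_t(w_t)\xi_t^\top]\,Q_t^{1/2}.$$
By Lemma 2.2, $H_t\succeq0$. The linear part of the loss contributes nothing to $H_t$, because $\mathbb E\xi_t=0$. The range of $H_t$ therefore lies in the image of $U_t$ under a linear map that is fixed during the phase. Consequently,
$$\operatorname{rank}\Big(\sum_{t\le N}H_t\Big)\le r(1+S_k).\tag{6}$$
We also define
$$\bar Q_t=qI+\gamma\sum_{s<t}H_s,\qquad J=\sum_{t\le N}\operatorname{tr}(Q_t^{-1}H_t).$$

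**Lemma B.4 (Truncation).** In every round, $\psi(\mu_t)\in K$, and the quantities
$$|\mathbb E_tf_t(x_t)-\bar\varphi_t|,\qquad\|\mathbb E_t\hat g_t-g_t\|,\qquad\|\mathbb E_t\hat H_t-H_t\|$$
are negligible.

*Proof.* See §B.2.4.

**Lemma B.5 (Precision Dynamics).** There is an event $\mathcal E$, whose complement has negligible conditional probability, on which
$$\tfrac12\bar Q_t\preceq Q_t\preceq\tfrac32\bar Q_t\quad\text{for all }t\le N+1,\qquad\text{and}\qquad\gamma J\le rL(1+S_k).$$

*Proof.* See §B.2.5.

For the given point $w$, define
$$G=\sum_{t\le N}\|H_t(w-\mu_t)\|_{Q_t^{-1}},\qquad\rho=\max_{t\le N}\|w-\mu_t\|_{Q_t}.$$
We write $e(w)$ for any negligible multiple of $1+\|w\|$.

**Step I: The linear part.** Apply Lemma 3.1 to $\phi(x)=\varphi_t(\mu_t+Q_t^{-1/2}x)$ at $x=Q_t^{1/2}(w-\mu_t)$. This gives
$$\bar\varphi_t-\varphi_t(w)+\langle g_t,w-\mu_t\rangle\le2\operatorname{tr}(Q_t^{-1}H_t)-L^{-1/2}\|H_t(w-\mu_t)\|_{Q_t^{-1}}+e(w).$$
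The event $\{t\le N\}$ is determined before round $t$. Summing over $t$ and using Lemma B.4, we obtain
$$\mathbb E_k[\eta R_k(z)+\ell^{\rm lin}(w)]\le\mathbb E_k\big[2\eta J-\eta L^{-1/2}G\big]+e(w).\tag{7}$$

**Step II: The curvature part.** By (5), $\|v\|\le\sqrt B\,\|v\|_{Q_t^{-1}}$ for every $v$. Hence
$$\ell^{\rm cur}(w)\le\kappa\sqrt B\,G+\kappa\Big\|\sum_{t\le N}\delta_t\Big\|+e(w),\qquad\delta_t=(\hat H_t-\mathbb E_t\hat H_t)(w-\mu_t).$$
For any fixed vector $x$,
$$\mathbb E_t\|Q_t^{1/2}(\xi_t\xi_t^\top-I)x\|^2=\|x\|^2\operatorname{tr}Q_t+x^\top Q_tx\le2B\|x\|^2.$$
Since $Y_t^2\le L$, this gives $\mathbb E_t\|\delta_t\|^2\le2LB\|w-\mu_t\|_{Q_t}^2$.

For square-integrable martingale differences, the inequality of Lenglart (1977) states that
$$\mathbb E\Big\|\sum_t\delta_t\Big\|\le C\,\mathbb E\Big(\sum_t\mathbb E_t\|\delta_t\|^2\Big)^{1/2}.$$
Our parameters satisfy
$$\kappa\sqrt B=\frac\eta L\sqrt{\frac rd}\le\frac\eta L,\qquad\alpha:=\kappa\sqrt{LBn}=\frac1{L^{13/2}\,d\sqrt r}.$$
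Therefore
$$\mathbb E_k\ell^{\rm cur}(w)\le\mathbb E_k\big[\eta G/L+C\alpha\rho\big]+e(w).\tag{8}$$

**Step III: Bounding $\rho$.** Since $\|\mu_s\|_{Q_s}^2\le B/16$, we have
$$\|w\|_{H_s}^2\le2\|w-\mu_s\|_{H_s}^2+2\|\mu_s\|_{H_s}^2\le2\rho\,\|H_s(w-\mu_s)\|_{Q_s^{-1}}+B\operatorname{tr}(Q_s^{-1}H_s).$$
On $\mathcal E$, it follows that for every $t\le N$,
$$\|w-\mu_t\|_{Q_t}^2\le4\|w\|_{\bar Q_t}^2+B\le4q\|w\|^2+8\gamma\rho G+B(1+4\gamma J).$$
Maximizing over $t$ and solving the resulting quadratic inequality gives
$$\rho\le8\gamma G+2\sqrt q\,\|w\|+\sqrt{5BrL(1+S_k)}.$$
After multiplication by $\alpha$, the three coefficients are controlled by
$$\alpha\gamma\le\frac\eta L,\qquad\alpha\sqrt q\le\frac1{dL^5},\qquad\alpha\sqrt{BrL}=\frac r{L^2\sqrt d}\le\frac1L.$$
The last inequality uses $r\le\sqrt d$. On $\mathcal E$ we also have $\eta J\le(1+S_k)/L$.

By (5) and the Lipschitz bound, $J$ and $\rho$ never exceed $C(dTL)^C(1+\|w\|)$. Their contribution on $\mathcal E^c$ is therefore $e(w)$. Adding (7) and (8), we find
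$$\mathbb E_k[\eta R_k(z)+\ell_k(z)]\le\eta\Big(\frac CL-\frac1{\sqrt L}\Big)\mathbb E_kG+\frac{C(1+\mathbb E_kS_k)}L+\frac{C\|w\|}{dL^5}.$$
The first term is nonpositive for large $L$. ∎

#### B.2.2 Proof of Lemma B.2

Let $\theta=\eta\sum_{t\le N}\hat g_t$. Truncation ensures $\|\hat g_t\|\le L\sqrt B$, so each round changes this sum by at most $1/L$. By the slope rule, $\|\theta\|\le2c_0$.

The regret bound of projected online gradient descent (Zinkevich, 2003) gives, for every $u\in\frac14\mathbb B$,
$$\eta\sum_{t\le N}\langle\hat g_t,\mu_t-u\rangle\le\frac{\|u\|^2}{2L}+\frac{L\eta^2}2\cdot nL^2B\le\frac1L.$$
Choosing $u$ to minimize $\langle\theta,u\rangle$, we obtain
$$\ell^{\rm lin}(w)\ge\langle\theta,w\rangle+\|\theta\|/4-1/L.\tag{9}$$

Let $W=\psi^{-1}(X)$ with $X\sim p_k$, and let $\mathbb E_W$ integrate over $W$ alone. Since $\ell^{\rm cur}\ge0$, inequality (9) and Lemma 2.4(a) show that in every phase,
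$$\log Z_k\le-\|\theta\|/8+1/L.\tag{10}$$

Now suppose that $\mathcal E$ holds and $\chi_k=0$. On $\mathcal E$ the safeguard is never triggered, so the phase ends by the slope rule or the curvature rule. In the first case, (10) gives $\log Z_k\le-c_0/8+1/L$.

In the second case, $\operatorname{tr}Q_{N+1}>B$. By (6) and Lemma B.5, all but the $r$ largest eigenvalues of $Q_{N+1}$ are at most $3q/2$. The $r$ largest eigenvalues of $Q_{N+1}-qI$ therefore sum to at least $B-3qd/2\ge B/2$. Thus $\ell^{\rm cur}(w)=\|Mw-v\|$ for some vector $v$, where
$$M=\frac\kappa\gamma(Q_{N+1}-qI),\qquad\|M\|_F\ge\frac{L\sqrt r}B\cdot\frac B{2\sqrt r}=\frac L2.$$
We have $\mathbb E_W\|MW-v\|^2\ge\|M\|_F^2/2$. Lemma 2.4(c) then gives $\mathbb P_W(\ell^{\rm cur}(W)\le s)\le Cs/L$ for all $s>0$, and so $\mathbb E_We^{-2\ell^{\rm cur}(W)}\le C/L$.

By (9) and Lemma 2.4(a), $\mathbb E_We^{-2\ell^{\rm lin}(W)}\le e^{2/L}$. The Cauchy–Schwarz inequality yields $Z_k^2\le C/L$, and hence $\log Z_k\le-c_0/8$.

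Using (10) in all remaining cases, we conclude that
$$\log Z_k\le\frac1L-\frac{c_0}8\big(1-\mathbf 1_{\mathcal E^c}-\chi_k\big).$$
Taking expectations proves the lemma. ∎

#### B.2.3 Proof of Lemma B.3

For part (i), assume $w\ne0$. Let $p$ be the Lebesgue density of $W$, and put $a=A_k(z)+D_k$. By log-concavity,
$$p\big((x+w)/2\big)\ge\sqrt{p(x)p(w)}\ge p(x)e^{-a/2}.$$
Take $v=c_0w/\|w\|$. Lemma 2.4(a) and a change of variables give
$$e^{c_0/8}\ge\mathbb Ee^{\langle v,W\rangle}\ge2^{-d}e^{-a/2}e^{c_0\|w\|/2}\,\mathbb Ee^{\langle v,W\rangle/2}.$$
The last expectation is at least $e^{-c_0/64}$ by Jensen's inequality. Taking logarithms proves (i).

For part (ii), let $z_0$ maximize $p_k$ and let $\epsilon=1/(2+\Psi)$. The set $(1-\epsilon)z_0+\epsilon\operatorname{supp}\nu$ has $\lambda$-measure $(\epsilon/T)^d$. Integrate $p_k$ over this set. Jensen's inequality, the convexity of $A_k$, and $\int A_k\,d\nu\le\Psi$ give
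$$1\ge(\epsilon/T)^d\exp\big((1-\epsilon)D_k-\epsilon\Psi\big).$$
Since $\epsilon\le1/2$ and $\epsilon\Psi\le1$, this proves (ii). ∎

#### B.2.4 Proof of Lemma B.4

Let $\pi$ be the gauge of $\psi^{-1}(K)-\mathbb EW$. By Lemma 2.4(b), $\pi$ is $\sqrt2$-Lipschitz. Thus
$$\pi(\mu_t-\mathbb EW)\le\sqrt2\,(1/4+1/32)<1/2,$$
and in particular $\psi(\mu_t)\in K$.

We have $\pi(W-\mathbb EW)\le1$ almost surely, so Lemma 2.5 gives $\mathbb E\pi(\mathrm{Cov}(W)^{1/2}\xi)\le M_d$. By (5), $Q_t^{-1}\preceq(4/q)\,\mathrm{Cov}(W)$. The expectation of a convex function of a centered Gaussian increases with the covariance, so
$$\mathbb E_t\pi(Q_t^{-1/2}\xi_t)\le2M_d/\sqrt q\le1/4.$$
The function $x\mapsto\pi(Q_t^{-1/2}x)$ is $(2/\sqrt q)$-Lipschitz. By Gaussian concentration, its value at $\xi_t$ exceeds $1/2$ with probability at most $e^{-q/128}$. Subadditivity of $\pi$ now shows that $\psi(w_t)\notin K$ has negligible probability.

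The other three truncation conditions fail with probability at most $Ce^{-cL}$. This follows from the noise assumption and from the bound $\mathbb E\exp(\xi^\top M\xi/(4\operatorname{tr}M))\le\sqrt2$ for nonzero $M\succeq0$.

If $Y_t$ were replaced by $\varphi_t(w_t)+\varepsilon_t$, then by Lemma 2.2 the estimates $\hat g_t$ and $\hat H_t$ would have conditional means exactly $g_t$ and $H_t$. The two versions differ only when truncation occurs, and the same is true of $f_t(x_t)$ and $\varphi_t(w_t)$. All second moments involved are at most $C(dTL)^C$. The Cauchy–Schwarz inequality completes the proof. ∎

#### B.2.5 Proof of Lemma B.5

We use the method of Ah
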